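# Latency–Bandwidth Lower Bounds for Communication-Avoiding SGD in Any Number Format

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-avoiding SGD (CA-SGD) reproduces $H$ steps of SGD with batch size $b$ on feature-partitioned data using $L$ AllReduces and about $(Hb)^2/L$ words. Mixed precision shortens these words. We bound what any change of format, encoding or algorithm can save. Our lower bounds cover arbitrary randomized protocols on two or more ranks that return the last SGD iterate to constant accuracy.

For least squares with $b=1$, step size $\eta=2$ and $L\le cH$, every such protocol sends $\Omega(H^2/L)$ bits, so CA-SGD is optimal up to its logarithmic word length. The hard problems are sampled i.i.d. and have condition number at most 2. For general $b$, with $\eta\ge2b$ and $L\le c\sqrt H$, the bound is $\Omega((Hb)^2/L)$. For $\eta\le1$, worst-case sample order and $L\le c\sqrt{\eta H}$, it is $\Omega((\eta H)^2/L^3)$, and the exponent 3 is sharp.

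These bounds follow from one theorem. Two ranks that each hold $d$ coordinates of $J$ random Householder vectors, with $d$ above an absolute constant, need $\Omega(J/d)$ rounds or $\Omega(Jd)$ bits to apply the reflections to a vector.

**Keywords:** Communication-avoiding algorithms, mixed precision, stochastic gradient descent, communication complexity, lower bounds

## 1 Introduction

When the features of a data set are divided among ranks, each step of stochastic gradient descent (SGD) begins with an AllReduce that assembles the margins of the current mini-batch. These messages are short, so latency sets the running time.

**Communication-avoiding SGD.** CA-SGD [2, 3] performs $s$ steps per AllReduce by also reducing the Gram matrix of the $sb$ rows involved. Over $H$ steps it uses $L=H/s$ collectives and sends $(Hb)^2/L$ Gram entries. Devarakonda, Simó Muñoz and Guidi [1] analyze which parts of this computation tolerate low precision. Their recommended recipe sends the Gram matrix in FP32, and a faster variant sends it in BF16.

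One might hope to go much further by compressing the Gram matrix, reusing information between outer iterations, or dispensing with the matrix altogether. A lower bound that addresses such methods must count bits, allow arbitrary messages, and tolerate a large error in the output. We prove bounds of this kind.

**Contributions.** There are four results. Throughout, $c$ and $C$ denote positive absolute constants.

- **(C1)** Applying $J$ random reflections, split between two ranks with $d\ge C$ coordinates each, to constant accuracy with $L$ rounds and $W$ bits requires $J\le C(Ld+W/d)$ (Theorem 5.5). Thus each round pays for $O(d)$ steps, and every further step costs $\Omega(d)$ bits.
- **(C2)** For least squares with i.i.d. sampling and $\eta\ge2b$, in the ranges of Table 1, every protocol needs $\Omega(1)$ bits for each Gram entry that CA-SGD would send (Theorem 5.6). For $b=1$ the hard runs satisfy the normalization, curvature, step-size and bounded-trajectory hypotheses of [1]. Under those hypotheses, the tradeoff of CA-SGD can therefore be improved only in its word length and constant factor.
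- **(C3)** For $\eta\le1$ and $L\le c\sqrt{\eta H}$, a protocol that is accurate for every sample order needs $\Omega((\eta H)^2/L^3)$ bits. This holds for least squares and, when $b$ is even, for logistic regression (Theorem 5.7 and Corollary 5.8).
- **(C4)** For least squares, the exponent 1 at $\eta=2$, $b=1$ and the exponent 3 at $\eta\le1$ are both sharp (Propositions 4.1 and 4.2).

*Table 1. Payload for least squares on a fixed number of ranks at constant accuracy.*

| Step size | Sample order | Range of $L$ | Necessary (bits) | Sufficient |
|---|---|---|---|---|
| $\eta=2$, $b=1$ | i.i.d. | $L\le cH$ | $\Omega(H^2/L)$ | $O(H^2\log H/L)$ bits |
| $\eta\ge2b$ | i.i.d. | $L\le c\sqrt H$ | $\Omega((Hb)^2/L)$ | $O((Hb)^2/L)$ exact real words |
| $\eta\le1$ | worst case | $L\le c\sqrt{\eta H}$ | $\Omega((\eta H)^2/L^3)$ | $\tilde O((\eta H)^2/L^3+HbL)$ bits, if $L\ge C\log^2(Hb)$ |

## 2 Background and Related Work

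### 2.1 Lower bounds for communication-avoiding methods

Solomonik, Carson, Knight and Demmel [4] prove tradeoffs among synchronization, bandwidth and work for triangular solves, factorizations and Krylov bases. They fix the dependency graph of a computation and allow any schedule. We fix the data layout and allow any computation.

The round lower bounds of Arjevani and Shamir [5], and of Chen, Luo and Zhang [6] for partitioned features, restrict the vectors that a machine may form. Dereziński, Epperly and Meyer [7] bound the number of matrix–vector queries needed to solve a linear system. Bit lower bounds for distributed linear systems and regression appear in [8, 9]. These results do not determine how the payload for reproducing an SGD run depends on the number of rounds.

### 2.2 Pointer chasing and matrix chains

The standard source of round–communication tradeoffs is pointer chasing [10, 11]. The closest algebraic result is that of Langberg, Li, Mani Jayaraman and Rudra [12], who treat exact matrix chain products over $\mathbb F_2$ on a line of players.

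Real matrices raise a different difficulty. A small fraction of a matrix already gives a correlated estimate of its output, and orthogonal maps preserve that correlation. An argument that adds up these gains round by round loses a factor that grows with $L$. Our proof charges the information about each row once over the whole protocol.

### 2.3 Tools from earlier work

We use the chain rule and rectangle property as in Bar-Yossef et al. [13]. Our greedy choice of a subspace is an analogue of the density-restoring argument of Göös et al. [14]. Controlling a conditional covariance through a noisy Gaussian observation comes from Eldan [15] and El Alaoui and Montanari [16]. Turning a vector by slowly rotating projections goes back to von Neumann [17]. The upper bounds serve only to show sharpness and combine standard components [18, 19].

## 3 Notation and Communication Model

### 3.1 Algorithmic quantities

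An instance consists of rows $a_1,\dots,a_m\in\mathbb R^n$ with $\|a_i\|\le1$, labels $|y_i|\le1$, and a starting point with $\|x_0\|\le1$. Given batches $B_1,\dots,B_H$ of $b$ indices each, SGD computes

$$x_h=x_{h-1}+\alpha\sum_{i\in B_h}\delta(a_i^\top x_{h-1},y_i)\,a_i,\qquad \alpha=\eta/b .$$

The residual is $\delta(r,y)=y-r$ for least squares and $\delta(r,y)=y/(1+e^{yr})$ for logistic regression. For $\eta\le2$ each step is nonexpansive, since the batch loss is convex with a 1-Lipschitz gradient.

Put $N=Hb$, and let $Y\in\mathbb R^{N\times n}$ list the sampled rows. Let $G_<$ be the part of $YY^\top$ strictly below its diagonal $b\times b$ blocks. As in [1], $\mu_F$ and $L_F$ are the strong convexity and smoothness constants of the empirical risk. Unmarked norms are Euclidean or spectral.

### 3.2 Protocols

Each of $P\ge2$ ranks holds a block of columns and the corresponding block of $x_0$. Labels and sampled indices are public.

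An **$(L,W)$ protocol** has $L\ge1$ rounds. In round $t$, every rank contributes a string of $W_t$ bits and then learns all contributions. The lengths are fixed in advance and sum to $W$. Local computation and shared randomness are unrestricted. At the end, each rank outputs its block of a vector $\hat x$. The protocol has **accuracy $\rho$** if $\mathbb E\|\hat x-x_H\|^2\le\rho^2$.

This model includes AllReduce with any datatype and any reduction operator. It suffices to prove lower bounds for $P=2$, because additional ranks can be given zero columns and simulated from the public history.

## 4 Algorithm Design

We give two protocols against which the lower bounds can be measured. Both use only fixed-point sum AllReduces. Let $0<\rho\le1/2$ and $\Lambda=\log_2(NP/\rho)$.

### 4.1 CA-SGD with fixed-point collectives

**Proposition 4.1 (Cost of CA-SGD).** Let $\eta\le2$ and $1\le L\le H$. For either loss and every sample order, CA-SGD with $s=\lceil H/L\rceil$ attains accuracy $\rho$ with $W=O(\Lambda N^2/L)$.

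*Proof.* Round each local margin and Gram entry to a multiple of $\Delta=\rho/(26H^3P)$. The computed run is then SGD with perturbed margins.

Nonexpansiveness gives $\|x_h\|\le1+2H$ for the exact run. As long as the errors in the iterates and margins are at most 1, the computed residuals are at most $6H$ in absolute value. The next margin error is then at most $P\Delta(1+12H^2)$, and the next step increases the iterate error by at most $26H^2P\Delta$. By induction, the final error is at most $\rho$. Every contribution is $O(H)$ in absolute value, so $O(\Lambda)$ bits per word suffice. ∎

### 4.2 A damped iteration for small steps

We use the following theorem of Cohen, Nelson and Woodruff [19]. Let $\tau\ge1$, and let $S$ have $r\ge C(\tau+\log(1/\delta))/\varepsilon^2$ rows of independent entries $\pm r^{-1/2}$. For fixed $U$ and $V$, with probability at least $1-\delta$,

$$\|V^\top(S^\top S-I)U\|\le\varepsilon\sqrt{(\|U\|^2+\|U\|_F^2/\tau)(\|V\|^2+\|V\|_F^2/\tau)} .$$

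**Proposition 4.2 (Small steps).** Let $\eta\le1$, and let $1\le k\le H$ be an integer. For least squares and every sample order, accuracy $\rho$ is attainable with

$$L=O(k\Lambda^2),\qquad W=O\big(\Lambda^3(\eta^2H^2/k^3+Nk)\big).$$

*Proof.* Put $K=\alpha G_<$. The residual history $\boldsymbol\delta$ solves $(I+K)\boldsymbol\delta=y-Yx_0$, where $y$ lists the sampled labels, and $x_H=x_0+\alpha Y^\top\boldsymbol\delta$. A product with $K$, or with a submatrix of $K$, takes one vector AllReduce.

*Outer iteration.* Since $K+K^\top\succeq-I$, we have $\|(kI+K)^{-1}\|\le1/(k-\frac12)$. The proximal iteration [18]

$$(kI+K)\boldsymbol\delta^{t}=y-Yx_0+(k-1)\boldsymbol\delta^{t-1}$$

therefore contracts by a factor $1-1/(2k)$, and $O(k\Lambda)$ sweeps suffice.

Divide the run into at most $k$ blocks of at most $s=\lceil H/k\rceil$ steps. Compute block $i$ of sweep $t$ at stage $i+t$, grouping all collectives of a stage. There are $O(k\Lambda)$ stages. Each block computation assembles a right-hand side and solves $(I+M)u=h$, where $M=K_{ii}/k$ and $\|(I+M)^{-1}\|\le2$.

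*Block solves.* Split the triangular matrix $M$ dyadically into $\lceil\log_2s\rceil$ levels of rectangular blocks. Each level has nuclear norm at most $\eta s/k$, because $\|Y_1Y_2^\top\|_*\le\|Y_1\|_F\|Y_2\|_F$. A singular value decomposition gives $(I+M)^{-1}M=UV^\top$ with

$$\|U\|^2=\|V\|^2\le3,\qquad \|U\|_F^2=\|V\|_F^2=O(\eta s\Lambda/k).$$

Take $S$ with $r=O(\Lambda+\eta s\Lambda/k)$ rows, and set $D=S^\top S-I$ and $Z=V^\top DU$. Then $\|D\|\le N$. Except with probability $(\rho/NP)^{10}$, we have $\|Z\|\le1/4$ in every block.

Reduce the $r\times r$ matrix $SMS^\top$ once per block, and use the preconditioner

$$B=(I+MS^\top S)^{-1}=I-MS^\top(I+SMS^\top)^{-1}S .$$

It exists because $I+MS^\top S=(I+M)(I+UV^\top D)$. The iteration $u\leftarrow u+B(h-(I+M)u)$ takes two vector AllReduces per step. Its error matrix is $\Theta=U(I+Z)^{-1}V^\top D$, so $\|\Theta^i\|\le12N\,3^{-i}$. Thus $O(\Lambda)$ steps suffice.

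*Rounding and cost.* All these matrices, including $(I+SMS^\top)^{-1}=I-SBMS^\top$, have norm $N^{O(1)}$. For both iterations, the norms of the powers of the error matrix sum to $N^{O(1)}$. By induction, rounding every contribution to within $\Delta$ changes the iterates by at most $(N\Lambda)^{O(1)}P\Delta$, provided this quantity is at most 1. Words of $O(\Lambda)$ bits therefore suffice. Projecting each output block onto the ball of radius $1+2H$ makes the failure event negligible.

The sketches take $kr^2$ words and the vectors take $O(Nk\Lambda^2)$ words. ∎

## 5 Lower-Bound Analysis

We first study a product of random reflections. To each step we attach an information cost and a *lag*, which measures how much knowing that step helps in estimating the output. A local bound shows that the two cannot both be small. Summing over the steps gives the global tradeoff, which we then transfer to SGD.

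Information is measured in nats, and $P_V$ denotes orthogonal projection onto $V$. For $v\in\mathbb R^{2d}$, write $v=(v',v'')$ for the halves belonging to ranks 1 and 2. Besides Doob's maximal inequality, we use three standard facts.

- **Rectangle property.** Suppose the ranks hold independent variables, and each message is a function of its sender's variable and the earlier messages. Then the variables remain independent given the messages. A message does not change the conditional law of the receiver's variable.
- **Entropy inequality.** $\mathbb E_\nu f\le D(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$, where $D$ is relative entropy.
- **Burkholder's inequality** [20]. If $g_t$ are the increments of a martingale $\mathbb E[v\mid\mathcal F_t]$ in a Hilbert space, then $\mathbb E(\sum_t\|g_t\|^2)^2\le C\,\mathbb E\|v\|^4$.

### 5.1 Assumptions and budgets

**Assumption 5.1 (Random reflections).** The vectors $\mathbf p=(p_1,\dots,p_J)$ and $\mathbf q=(q_1,\dots,q_J)$ are uniform on the unit sphere of $\mathbb R^d$, and $x_0$ is uniform on the unit sphere of $\mathbb R^{2d}$. All are independent. Set

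$$a_j=(p_j,q_j)/\sqrt2,\qquad R_j=I-2a_ja_j^\top,\qquad x_j=R_jx_{j-1}.$$

Rank 1 holds $\mathbf p$, rank 2 holds $\mathbf q$, and both know $x_0$. An $(L,W)$ protocol outputs $\hat x$ with $\mathbb E\|\hat x-x_J\|^2\le1/4$.

**The transcript.** Fix the shared randomness so that the error bound still holds, and send the two contributions of each round one after the other. Regard $x_0$ as an input of rank 2, announced in a first message.

In a last message, rank 2 projects its output onto the unit ball and announces the nearest point of a $\frac1{25}$-net of size at most $51^d$. With this modified output,

$$\mathbb E\|\hat x-x_J\|^2\le(0.54)^2<0.3 .$$

Let $\Pi_t$ consist of the first $t$ messages, for $0\le t\le T=2L+2$. Given $x_0$, the entropy of $\Pi_T$ is at most $2W+4d$.

**A noisy copy of the run.** Let $\kappa$ be a large absolute constant, assume $d\ge\kappa^2$, and put $\lambda=\kappa/d$. With an independent $z\sim\mathcal N(0,I_{2d})$, define

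$$\xi_0=x_0+\sqrt\lambda\,z,\qquad \xi_j=R_j\xi_{j-1}.$$

The protocol never sees these vectors. Rotation invariance gives two properties.

- **(N1)** The pair $(x_j,\xi_j)$ has the law of $(x_0,\xi_0)$ and is independent of $(\mathbf p,\mathbf q)$.
- **(N2)** The difference $\xi_j-x_j$ has law $\mathcal N(0,\lambda I)$ and is independent of $(\mathbf p,\mathbf q,x_0)$, which determine the transcript.

**Lag and information.** Define

$$\mathcal V_{j,t}=\sigma(\mathbf p,q_{>j},\xi_j,\Pi_t),\qquad \bar x_{j,t}=\mathbb E[x_j\mid\mathcal V_{j,t}].$$

The lag and the information cost of step $j$ are

$$\Gamma_j=\sum_{t=0}^T\mathbb E\|R_j\bar x_{j-1,t}-\bar x_{j,t}\|^2,$$

$$I_j=I(p_j;\Pi_T\mid p_{<j},q_{>j})+I(q_j;\Pi_T\mid\mathbf p,q_{>j},\xi_j).$$

**Lemma 5.2 (Budgets).** We have $\sum_j\Gamma_j\le2L+3$ and $\sum_jI_j\le4W+9d$.

*Proof.* Given $(\mathbf p,q_{>j})$, each of $\xi_j$ and $\xi_J$ determines the other. Hence $\mathcal V_{j,t}$ decreases with $j$. For fixed $t$, the vectors

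$$\mathbb E[x_J\mid\mathcal V_{j,t}]=R_J\cdots R_{j+1}\bar x_{j,t}$$

form a reversed martingale. Its squared increments sum to at most 1 in expectation. Since the $R_i$ are orthogonal, summing over $t$ proves the first bound.

Conditioning also on the independent variables $q_{\le j}$ can only increase the first term of $I_j$. By the chain rule, these terms sum to at most $I(\mathbf p;\Pi_T\mid\mathbf q)\le2W+4d$. The second terms sum to

$$I(\mathbf q;\Pi_T\mid\mathbf p,\xi_J)\le I(\mathbf p,\mathbf q,\xi_J;x_0)+2W+4d .$$

The mutual information on the right equals $I(\xi_0;x_0)$. By the Gaussian channel bound, it is at most $1/(2\lambda)\le d$. ∎

### 5.2 Local bound

Let $\nu_0$ be the uniform law on the unit sphere of $\mathbb R^d$. For a law $\nu$ on this sphere and a subspace $V$, let $\phi_\nu(V)$ be the relative entropy of the law of $P_Vp$ under $\nu$ with respect to its law under $\nu_0$. It increases with $V$ and is at most $D(\nu\|\nu_0)$.

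**Lemma 5.3 (Remaining variance).** Suppose $d\ge6$, $D(\nu\|\nu_0)\le d$ and $\dim V\le d/2$. Let $e\perp V$ be a unit vector with $\phi_\nu(V+\mathbb Re)-\phi_\nu(V)\le1$. Then, for an absolute constant $c_0>0$,

$$\mathbb E_\nu\operatorname{Var}_\nu(\langle p,e\rangle\mid P_Vp)\ge c_0/d .$$

*Proof.* Put $r=\|p-P_Vp\|$ and $k=d-\dim V\ge d/2$. The beta distribution of $r^2$ gives

$$\mathbb E_{\nu_0}r^{-d/4}=\frac{\Gamma(k/2-d/8)\,\Gamma(d/2)}{\Gamma(k/2)\,\Gamma(3d/8)}\le C^d .$$

By the entropy inequality, $\mathbb E_\nu\ln(1/r)\le C$.

Under $\nu_0$, the conditional density of $\langle p,e\rangle$ given $P_Vp$ is at most $\sqrt d/r$. By the chain rule, the corresponding conditional relative entropy of $\nu$ is at most 1. The conditional differential entropy under $\nu$ is therefore at least $-C-\frac12\ln d$. A variable with conditional entropy $h$ has mean conditional variance at least $\exp(2h-1)/(2\pi)$. ∎

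**Theorem 5.4 (Local bound).** Under Assumption 5.1, with $\kappa$ a sufficiently large absolute constant and $d\ge\kappa^2$,

$$I_j\le d/\kappa^2\quad\Longrightarrow\quad\Gamma_j\ge c/d .$$

The idea is as follows. When the estimate of $x_{j-1}'$ changes by $u$, the reflection sends $-q_j\langle p_j,u\rangle$ into the second half. The transcript so far typically determines neither the scalar $\langle p_j,u\rangle$ nor the direction $q_j$. Their product cannot be absorbed into terms that depend on one rank alone, so it contributes to the lag.

*Proof.* Fix $j$. Write $p=p_j$, $q=q_j$, $v=x_{j-1}$, $\xi=\xi_{j-1}$ and $\mathcal C=(p_{<j},q_{>j})$. Given $\mathcal C$, the protocol runs between the independent variables

$$\omega_1=p_{\ge j},\qquad \omega_2=(x_0,z,q_{\le j}),$$

and $v$ and $\xi$ are functions of $\omega_2$. For $1\le t\le T$, put

$$g_t=\bar x_{j-1,t}-\bar x_{j-1,t-1},\qquad f_t=\bar x_{j,t}-\bar x_{j,t-1},\qquad u_t=g_t' .$$

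By the rectangle property, $\bar x_{j-1,t}=\mathbb E[v\mid\mathcal C,q,\xi,\Pi_t]$. Thus $g_t$ is a function of $(\mathcal C,\Pi_t,\omega_2)$, and it vanishes when rank 1 sends message $t$. The definition of the lag gives

$$\sum_t\mathbb E\|R_jg_t-f_t\|^2\le4\Gamma_j. \tag{1}$$

**Step 1: The increments $u_t$ have constant total energy.** Let $y$ be a vector of norm at most 1 in dimension $k\ge d$, and let $\zeta\sim\mathcal N(y,\lambda I)$. The component of $\zeta$ orthogonal to $y$ is independent of $\langle y,\zeta\rangle$ and has squared norm $\lambda\chi^2_{k-1}$. Hence

$$\mathbb E\frac{\langle y,\zeta\rangle^2}{\|\zeta\|^2}\le\frac{1+\lambda}{\lambda(k-3)}\le\frac4\kappa. \tag{2}$$

By (N1) and symmetry, $\bar x_{j-1,0}=\mathbb E[v\mid\xi]$ is parallel to $\xi$. So (2) bounds its mean square by $4/\kappa$.

At the end, $\mathcal V_{j-1,T}$ determines both $\hat x$ and $R_J\cdots R_j$, so $\mathbb E\|v-\bar x_{j-1,T}\|^2\le0.3$. Also $\mathbb E\|v'\|^2=1/2$. With $\hat\xi=\xi'/\|\xi'\|$, orthogonality of martingale increments and (2) give

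$$\sum_t\mathbb E\|u_t\|^2\ge\frac15-\frac4\kappa,\qquad \sum_t\mathbb E\langle u_t,\hat\xi\rangle^2\le\mathbb E\langle v',\hat\xi\rangle^2\le\frac4\kappa. \tag{3}$$

The vector $p$ is $\mathcal V_{j-1,0}$-measurable. It is independent of $v$, so $\mathbb E\langle p,v'\rangle^4\le3/d^2$. For every event $\mathcal B$, Burkholder's inequality and Cauchy–Schwarz now give

$$\mathbb E\Big[1_{\mathcal B}\sum_t\|u_t\|^2\Big]\le C\sqrt{\Pr\mathcal B},\qquad \mathbb E\Big[1_{\mathcal B}\sum_t\langle p,u_t\rangle^2\Big]\le\frac Cd\sqrt{\Pr\mathcal B}. \tag{4}$$

**Step 2: The increments avoid the directions in which $p$ is known.** Let $\nu_t$ be the law of $p$ given $(\mathcal C,\Pi_t)$, and write $\phi_t=\phi_{\nu_t}$. Define increasing subspaces $S_t$, starting from $S_0=\{0\}$, as follows.

At time $t$, begin with $S=S_{t-1}$. While some subspace $U$ of dimension at most 2 satisfies $\phi_t(S+U)>\phi_t(S)+1$, replace $S$ by $S+U$. Call the result $S_t$. Relative entropy is lower semicontinuous, so $U$ can always be taken to have a rational basis. Choosing the first such $U$ in a fixed list makes $S_t$ a measurable function of $(\mathcal C,\Pi_t)$.

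The laws $\nu_t$ form a martingale, so convexity gives $\mathbb E\phi_t(S_{t-1})\ge\mathbb E\phi_{t-1}(S_{t-1})$. Each replacement gains more than one nat and adds at most two dimensions. Consequently

$$\mathbb E\dim S_T\le2\,\mathbb E\phi_T(S_T)\le2I_j\le2d/\kappa^2. \tag{5}$$

Let $U_r=S_r\cap S_{r-1}^\perp$. If rank 2 sends message $r$, then $\nu_r=\nu_{r-1}$ and $U_r=\{0\}$. If rank 1 sends it, then $u_r=0$. In either case $P_{U_r}u_r=0$. Therefore

$$
\begin{aligned}
\sum_t\mathbb E\|P_{S_t}u_t\|^2
&=\sum_r\sum_{t>r}\mathbb E\|P_{U_r}u_t\|^2
\le\sum_r\mathbb E\|P_{U_r}(v'-\bar x_{j-1,r}')\|^2\\
&\le\sum_r\mathbb E\|P_{U_r}(v'-\xi')\|^2
=\lambda\,\mathbb E\dim S_T\le\frac2\kappa .
\end{aligned} \tag{6}
$$

The second inequality holds because $U_r$ and $\xi'$ are $\mathcal V_{j-1,r}$-measurable and conditional expectation minimizes squared error. The last equality is (N2).

**Step 3: The scalars $\langle p,u_t\rangle$ are unpredictable.** For the analysis, extend $\Pi_t$ by three real-valued messages:

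1. Rank 2 sends $\xi'$.
2. Rank 1 sends $\langle p,\xi'\rangle$.
3. Rank 2 sends $\langle q,\xi''\rangle$ and $\xi_j''=\xi''-q(\langle p,\xi'\rangle+\langle q,\xi''\rangle)$.

Let $\mathcal R_t$ be generated by $\mathcal C$, $\Pi_t$ and these messages. These $\sigma$-fields increase with $t$, and $\omega_1$ and $\omega_2$ are independent given $\mathcal R_t$. Put $\tilde p_t=p-\mathbb E[p\mid\mathcal R_t]$ and $V_t=S_t+\mathbb R\xi'$.

Condition on $(\mathcal C,\Pi_t,\omega_2)$. Then $p$ has law $\nu_t$, both $u_t$ and $V_t$ are fixed, and $\mathbb E[p\mid\mathcal R_t]$ is a function of $P_{V_t}p$. The stopping rule of Step 2, applied to $U=\operatorname{span}(\xi',u_t)$, gives $\phi_t(V_t+\mathbb Ru_t)-\phi_t(V_t)\le1$. Whenever $D(\nu_t\|\nu_0)\le d$ and $\dim S_t\le d/4$, Lemma 5.3 yields

$$\mathbb E[\langle\tilde p_t,u_t\rangle^2\mid\mathcal C,\Pi_t,\omega_2]\ge\frac{c_0}d\big(\|u_t\|^2-\|P_{V_t}u_t\|^2\big). \tag{7}$$

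Let $\mathcal B$ be the union of the three events

$$\max_tD(\nu_t\|\nu_0)>d,\qquad \dim S_T>d/4,\qquad \|P_{S_T}\hat\xi\|^2>1/2 .$$

The first has probability at most $\kappa^{-2}$ by Doob's inequality. The second has probability at most $8\kappa^{-2}$ by (5). The third requires $\|\xi'\|^2<\kappa/2$ or $\|P_{S_T}\xi'\|^2>\kappa/4$. Here $\|\xi'\|^2$ dominates $\lambda\chi^2_{d-1}$, while (N2) and (5) give $\mathbb E\|P_{S_T}\xi'\|^2\le1+2/\kappa$. Thus $\Pr\mathcal B\le C/\kappa$.

Outside $\mathcal B$,

$$\|P_{V_t}u_t\|^2=\|P_{S_t}u_t\|^2+\frac{\langle u_t,\hat\xi-P_{S_t}\hat\xi\rangle^2}{1-\|P_{S_t}\hat\xi\|^2}\le3\|P_{S_t}u_t\|^2+4\langle u_t,\hat\xi\rangle^2 .$$

Summing (7) and using (3), (4) and (6), we obtain

$$\sum_t\mathbb E\langle\tilde p_t,u_t\rangle^2\ge\frac{c_0}d\Big(\frac15-\frac C{\sqrt\kappa}\Big). \tag{8}$$

**Step 4: The direction $q$ remains uncertain.** Let $\theta_t=\|\mathbb E[qq^\top\mid\mathcal R_t]\|$. This is a submartingale with values in $[0,1]$. Define

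$$\mathcal G_0=\sigma(\mathbf p,q_{>j},\xi_j,\langle q,\xi_j''\rangle),\qquad \mathcal G=\mathcal G_0\vee\sigma(\Pi_T).$$

The identities

$$\xi'=\xi_j'-p(\langle p,\xi_j'\rangle+\langle q,\xi_j''\rangle),\qquad \langle q,\xi''\rangle=-\langle p,\xi_j'\rangle$$

show that $\mathcal R_T\subseteq\mathcal G$. The chain rule gives $I(q;\Pi_T\mid\mathcal G_0)\le I_j$.

Split $q=q_\parallel+q_\perp$ along $\xi_j''$. By (N1), $\mathbb E\|q_\parallel\|^2=1/d$. Given $\mathcal G_0$, the vector $q_\perp$ is uniform on a sphere of radius at most 1 in a space of dimension $d-1$. Comparison with Gaussian moments gives, for every fixed unit vector $e$,

$$\mathbb E\big[\exp\big(\tfrac{d-1}4\langle q_\perp,e\rangle^2\big)\mid\mathcal G_0\big]\le\sqrt2 .$$

Apply the entropy inequality to the laws of $q$ given $\mathcal G$ and given $\mathcal G_0$, with $e$ a top eigenvector of $\mathbb E[qq^\top\mid\mathcal R_T]$. It follows that

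$$\mathbb E\theta_T\le\frac2d+\frac{8(I_j+1)}{d-1}\le\frac C{\kappa^2}.$$

By Doob's inequality,

$$\Pr\{\max_t\theta_t>1/2\}\le C/\kappa^2. \tag{9}$$

**Step 5: The product forces a lag.** Condition on $\mathcal R_t$. Now $\xi_j$ is a function of $\omega_1$, and so is $f_t$. The vectors $q$ and $g_t$ are functions of $\omega_2$. The second half of $R_jg_t-f_t$ equals

$$\big(g_t''-q\langle q,g_t''\rangle\big)-f_t''-q\langle p,u_t\rangle .$$

Subtract its mean over $\omega_1$, and then subtract the mean of the result over $\omega_2$. Both operations are orthogonal projections in $L^2$. They remove the first two terms and leave, up to sign,

$$q\langle\tilde p_t,u_t\rangle-\mathbb E_{\omega_2}[q\langle\tilde p_t,u_t\rangle].$$

For a scalar variable $X$, Cauchy–Schwarz gives $\|\mathbb E_{\omega_2}[qX]\|^2\le\theta_t\,\mathbb E_{\omega_2}X^2$. Therefore

$$\mathbb E[\|R_jg_t-f_t\|^2\mid\mathcal R_t]\ge(1-\theta_t)\,\mathbb E[\langle\tilde p_t,u_t\rangle^2\mid\mathcal R_t].$$

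By conditional independence, the last expectation is at most $\mathbb E[\langle p,u_t\rangle^2\mid\mathcal R_t]$. Combining (1), (8), (4) and (9) gives

$$4\Gamma_j\ge\frac12\sum_t\mathbb E\langle\tilde p_t,u_t\rangle^2-\frac12\sum_t\mathbb E\big[1_{\theta_t>1/2}\langle p,u_t\rangle^2\big]\ge\frac1{2d}\Big(\frac{c_0}5-\frac C{\sqrt\kappa}\Big).$$

Neither $c_0$ nor $C$ depends on $\kappa$, so a large $\kappa$ completes the proof. ∎

### 5.3 Global tradeoff

**Theorem 5.5 (Rounds or bits).** There are absolute constants $C_0$ and $d_0$ such that Assumption 5.1 with $d\ge d_0$ implies

$$J\le C_0\,(Ld+W/d).$$

*Proof.* By Lemma 5.2, at most $\kappa^2(4W+9d)/d$ indices have $I_j>d/\kappa^2$. By Theorem 5.4 and Lemma 5.2, there are at most $(2L+3)d/c$ other indices. ∎

For $J\ge2C_0d_0L$, we apply the theorem with

$$d=\Big\lfloor\frac J{2C_0L}\Big\rfloor,\quad n=2d,\qquad\text{which gives}\qquad \frac Jn\le2C_0L,\quad W\ge\frac{J^2}{8C_0^2L}. \tag{10}$$

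The reductions below use $\mathbb E[a_ja_j^\top]=I/n$ and the following observation. Let $(Q_i,M_i)$ be i.i.d. pairs of matrices with $\mathbb E[Q_i^\top M_i]=\beta I$ and $\mathbb E[M_i^\top M_i]=\gamma I$. For an independent unit vector $x_0$, put $x=Q_k\cdots Q_1x_0$ and $\tilde x=M_k\cdots M_1x_0$. Conditioning one step at a time gives

$$\mathbb E\langle x,\tilde x\rangle=\beta^k,\qquad \mathbb E\|\tilde x\|^2=\gamma^k. \tag{11}$$

### 5.4 SGD with i.i.d. sampling

Call a least-squares instance *regular* if its labels are zero, $\|x_0\|=1$, all rows have squared norm $2b/\eta$, and

$$L_F\le2\mu_F,\qquad \eta\le1/L_F,\qquad \max_{h\le H}\mathbb E\|x_h\|^2\le2 .$$

The expectation is over i.i.d. uniform sampling. For $b=1$, every SGD step on a regular instance is a reflection, so $\|x_h\|=1$ along every run.

**Theorem 5.6 (The Gram payload is necessary).** Let $\eta\ge2b$. Suppose $L\le cH$ if $b=1$, and $L\le c\sqrt H$ if $b\ge2$. If an $(L,W)$ protocol has accuracy $1/4$ on every regular instance, with the error averaged over i.i.d. uniform sampling, then

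$$W\ge c\,(Hb)^2/L .$$

*Proof.* Take $J=N$ and choose $d$ and $n$ by (10). We turn the protocol into one that satisfies Assumption 5.1.

*Batches approximate reflections.* For a batch $a_1,\dots,a_b$, put $Q=R_b\cdots R_1$ and $M=I-2\sum_ia_ia_i^\top$. Since $\mathbb ER_i=(1-2/n)I$ and $R_ia_i=-a_i$, the constants in (11) are

$$\beta=\Big(1-\frac2n\Big)^{b-1}\Big(1+\frac{2(b-1)}n\Big)\ge1-\frac{4(b-1)^2}{n^2},\qquad \gamma=1+\frac{4b(b-1)}{n^2}.$$

Let $\tau=4Hb(b-1)/n^2$. It is zero when $b=1$, and is at most $16C_0^2L^2/H$ in general. For small $c$, the mean squared distance between the two runs after $H$ batches is

$$1+\gamma^H-2\beta^H\le e^\tau-1+2\tau\le1/64 .$$

*The data set.* Using shared randomness, draw $N$ independent uniform indices from $\{1,\dots,m\}$. Place $a_j$ at the $j$th index unless that position is already filled. Fill the remaining positions with public independent rows of the same law. The resulting rows are i.i.d. and independent of the indices.

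Let $\Sigma$ be their empirical second-moment matrix. For large $m$, with probability at least $1-24^{-2}$, the indices are distinct and $\|\Sigma-I/n\|\le1/(3n)$.

Scale the rows by $\sqrt{2b/\eta}\le1$ and use zero labels. When the indices are distinct, SGD applies exactly the matrices $M$ above. The bound on $\Sigma$ implies $L_F\le2\mu_F$ and $\eta L_F\le8b/(3n)\le1$. For a batch sampled from this fixed data set,

$$\mathbb E[M^\top M]=I+4b(b-1)\Sigma^2 ,$$

so $\mathbb E\|x_h\|^2\le e^{2\tau}\le2$. The instance is therefore regular.

*The output.* Run the protocol and project each output block onto the unit ball. This cannot increase the distance to the output of the reflection run, and it bounds that distance by 3. The root mean squared error is at most $\frac14+\frac18+\frac3{24}=\frac12$. Now (10) gives the result. ∎

### 5.5 Small step sizes

The convergence theorem of [1] assumes an error bound that holds for every sampled block. For guarantees that hold for every sample order, we obtain a lower bound at small step sizes as well.

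**Theorem 5.7 (Small steps).** Let $0<\eta\le1$, $b\ge1$ and $w\ge3$. Put $\bar w=\min\{w,\sqrt L\}$, and suppose $\eta H\bar w\ge CL^2$. If an $(L,W)$ protocol has accuracy $2^{-w}$ for every least-squares instance and every sample order, then

$$W\ge c\,\frac{(\eta H\bar w)^2}{L^3}.$$

*Proof.* We use zero labels, and each batch consists of $b$ copies of one row $u$. The corresponding step is $I-\eta uu^\top$.

*Simulating one reflection.* Let $a$ be a unit vector, and let $e$ be a new coordinate of rank 1 with initial weight zero. Put $\psi=\pi/\ell$ and use the rows

$$u_i=\cos(i\psi)\,e+\sin(i\psi)\,a,\qquad i=1,\dots,\ell .$$

Each rank can form its part of these rows without communication. The steps fix every vector orthogonal to $a$ and $e$.

Set $u_i^\perp=\cos(i\psi)a-\sin(i\psi)e$, and write the image of $a$ after $i$ steps as $k_iu_i^\perp+r_iu_i$. Then $k_0=1$, $r_0=0$, and

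$$k_i=k_{i-1}\cos\psi-r_{i-1}\sin\psi,\qquad r_i=(1-\eta)(r_{i-1}\cos\psi+k_{i-1}\sin\psi).$$

Since $|k_i|\le1$, induction gives $|r_i|\le\psi/\eta$. Hence $k_i\ge k_{i-1}-\psi^2/2-\psi^2/\eta$.

At the end, $u_\ell^\perp=-a$ and $u_\ell=-e$. The coordinate $e$ is never used again. On the original coordinates, the $\ell$ steps therefore act as

$$M=I-(2-\epsilon)aa^\top,\qquad 0\le\epsilon=1-k_\ell\le\frac{15}{\eta\ell}.$$

The number $\epsilon$ depends only on $\eta$ and $\ell$.

*Simulating the run.* Choose $\ell=\lceil C_1L/(\eta\bar w)\rceil$ with $C_1$ large, and put $J=\lfloor H/\ell\rfloor$. For large $C$, we have $J\ge\eta H\bar w/(4C_1L)\ge2C_0d_0L$, so we may choose $d$ and $n$ by (10). Apply the construction to $a_1,\dots,a_J$, and pad the run with zero rows. Let $\tilde x$ be the final iterate on the original coordinates.

For $Q=I-2aa^\top$, the constants in (11) are $\beta=1-\epsilon/n$ and $\gamma=1-\epsilon(2-\epsilon)/n$. In particular, $\gamma/\beta^2\le1+4\epsilon^2/n$. Since $\epsilon\le15\bar w/(C_1L)$ and $J/n\le2C_0L$, a large $C_1$ ensures that

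$$\mathbb E\|x_J-\beta^{-J}\tilde x\|^2=(\gamma/\beta^2)^J-1\le\frac1{16},\qquad \beta^J\ge e^{-2\epsilon J/n}\ge2^{-w/3}.$$

The first estimate uses $\bar w\le\sqrt L$, and the second uses $\bar w\le w$.

Multiply the protocol's output on the original coordinates by $\beta^{-J}$. Its root mean squared distance from $x_J$ is at most $\frac14+2^{-2w/3}\le\frac12$. The result follows from (10). ∎

For fixed $P$ and $w$, Proposition 4.2 matches this bound up to powers of $\Lambda$ whenever $C\Lambda^2\le L\le(\eta^2H/b)^{1/4}$. It also shows that Theorem 5.6 cannot extend to $\eta\le1$.

**Corollary 5.8 (Logistic regression).** For even $b$ and $w\ge6$, Theorem 5.7 also holds for logistic regression, with different absolute constants.

*Proof.* Use the rows constructed above for step size $\eta/4$, and give half of each batch each label. The logistic step is $x\mapsto x-\frac\eta2\tanh(u^\top x/2)\,u$. At margin $r$, it differs from the least-squares step of size $\eta/4$ by at most $\eta|r|^3/48$.

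Start both runs at $\theta x_0$, where $\theta=2^{-w/3}$. The margins $r_h$ of the least-squares run satisfy $|r_h|\le\theta$. Each of its steps lowers the squared norm by at least $\eta r_h^2/4$, so $\eta\sum_hr_h^2\le4\theta^2$. Since the logistic steps are nonexpansive, the final iterates differ by at most $\theta^3/12$.

Dividing the output by $\theta$ thus reproduces the hard least-squares run with accuracy $\frac{13}{12}2^{-2w/3}\le2^{-w/2}$. The preceding proof applies with $\eta/4$ and $w/2$. ∎

## 6 Discussion

Over the class of problems admitted by [1], the latency–bandwidth product of CA-SGD is optimal up to its word length, even for protocols that tolerate constant error. A polynomial saving requires a stronger hypothesis than $\eta\le1/L_F$. The condition $\eta\le1$ is one such hypothesis. For least squares in worst-case order, it changes the optimal dependence on the number of collectives from $L^{-1}$ to $L^{-3}$ in the range stated after Theorem 5.7.

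The bounds concern reproducing the SGD iterate, and a different optimizer may reach the same loss more cheaply. In particular, the hard run at $\eta=2$, $b=1$ stays at a fixed distance from the minimizer. The constants are not optimized and do not decide between 16-bit and 32-bit words. Finally, our lower bounds do not cover protocols that are accurate only on average over i.i.d. samples at $\eta\le1$.
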